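# A Short Convergence Proof for Broadcast-Based Decentralized Data Analytics in IoT Wireless Networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper gives a short, self-contained proof of Zhao's convergence theorem for the Fast Decentralized Data Analytics (FDDA) algorithm. The hypotheses are those of the original analysis: convex objectives with bounded subgradients, a compact convex constraint set, independent and identically distributed broadcasts on a connected network with mixing that is doubly stochastic in expectation, step sizes reciprocal to the local update counts, and summable weights on the neighbors' subgradients. The conclusion is that, almost surely, all nodes converge to one optimal point. The original proof first establishes consensus through a spectral estimate, and it uses three supermartingale arguments. Here consensus and optimality follow together from one inequality and one martingale argument, without matrices or eigenvalues. The proof also shows that the disagreement among the nodes is square summable.

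**INDEX TERMS** Almost sure convergence, asynchronous algorithms, broadcast gossip, decentralized optimization.

## I. INTRODUCTION

Devices in an Internet of Things (IoT) network often need to fit a common model without sending their data to a server. In Zhao's FDDA algorithm [1], a device broadcasts when its own clock ticks. Each receiver averages the message with its current estimate and takes a projected subgradient step. The main result of [1] is that all estimates converge almost surely to a common minimizer, for a convex problem on a compact convex set and under the network and step-size conditions recalled in Sections III–V.

The published proof has four parts. a) A contraction bound for the random mixing matrices is quoted from [3]. b) An estimate for the random step sizes is quoted from the same work. c) Consensus is proved coordinate by coordinate, with two supermartingale arguments. d) A third supermartingale argument gives optimality.

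We show that parts a) and c) can be removed and that part b) can be replaced by a variance computation. In part d), the averaging step is estimated by Jensen's inequality. The term that this inequality discards is already large enough to force consensus, so we keep it.

## II. RELATED WORK

Aysal *et al.* [2] analyzed broadcast gossip for consensus. Nedić [3] combined it with projected subgradient steps governed by local update counts. Zhao *et al.* [4] studied a proximal version, and FDDA [1] adds delayed subgradients of the neighbors. The analysis in [1] follows those of [3] and [4].

Other analyses of related methods also treat consensus in a separate stage. Lee and Nedić [5] use a second-eigenvalue bound for pairwise gossip. Aghajan and Touri [6] estimate products of random matrices; they allow dependent networks, for unconstrained problems with a common step size. The recent rate analysis of Wu *et al.* [7] for a fixed network starts from a spectral consensus lemma.

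The devices used below have precedents. For averaging without optimization, Touri and Nedić [8, Theorem 3] showed that a quadratic Lyapunov function decreases in expectation by a weighted sum of squared differences between nodes. Srivastava and Nedić [9] studied optimization over noisy links with diminishing averaging weights. As we recall it, their Lyapunov inequality also retains such squared differences, and we claim no priority for that idea. Our martingale step is a pathwise variant of the Robbins–Siegmund argument [10], based on a textbook lemma [11]. The final passage from a limit point to a limit is Opial's argument [12], in the stochastic form found, for example, in [13].

This paper contributes the following. 1) It proves both convergence theorems of [1], under their hypotheses, from a single descent inequality. 2) It strengthens the consensus conclusion to square summability. 3) It shows by example that the summability condition on the neighbors' weights cannot be omitted. The only probabilistic limit theorems used are the strong law of large numbers and Doob's theorem that a martingale bounded below by a constant converges almost surely.

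## III. PROBLEM FORMULATION

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $m\ge2$ nodes, and let $\mathcal N_i$ be the set of neighbors of node $i$. Node $i$ holds a convex function $F_i:\mathbb R^n\to\mathbb R$. For a nonempty closed convex set $X\subset\mathbb R^n$, the problem is

$$
\min_{x\in X}\Big\{F(x):=\sum_{i=1}^mF_i(x)\Big\}. \tag{1}
$$

Its optimal value is $F^*$ and its solution set is $X^*$.

We spell out the communication model that [1] takes from [3]. At iteration $k\ge1$, a node $i_k$ broadcasts and a set $J_k\subseteq\mathcal N_{i_k}$ receives the message. The pairs $(i_k,J_k)$ are independent and identically distributed. Put

$$
\chi_k^{ij}=\mathbf 1\{i_k=j,\ i\in J_k\},\qquad q_{ij}=\mathbb E\,\chi_k^{ij}.
$$

We require $q_{ij}\ge q_*>0$ for every ordered pair of neighbors, and

$$
\delta_i:=\sum_jq_{ij}=\sum_jq_{ji}\qquad(i\in\mathcal V). \tag{2}
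$$

Thus $\delta_i>0$ is the probability that node $i$ receives a message in a given iteration. Condition (2) says exactly that the expected mixing matrix is doubly stochastic, as is used in [1, Lemma 6]. It holds when the sender is uniform and each link $\{i,j\}$ works with probability $p_{ij}=p_{ji}>0$, since then $q_{ij}=p_{ij}/m$.

Let $\Omega_k$ be the $\sigma$-algebra of the history through iteration $k$. Everything computed at iteration $k$ is $\Omega_k$-measurable, and $(i_k,J_k)$ is independent of $\Omega_{k-1}$.

## IV. ALGORITHM DESCRIPTION

The starting points $x_0^1,\dots,x_0^m\in\mathbb R^n$ are arbitrary and fixed. Random starting points independent of the broadcasts are covered by conditioning.

**Algorithm 1 (FDDA [1]).** At iteration $k$, node $i_k$ sends its estimate and a subgradient of its objective at that estimate. Each $i\in J_k$ computes

$$
\begin{aligned}
y_k^i&=\theta x_{k-1}^{i_k}+(1-\theta)x_{k-1}^i,\\
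x_k^i&=P_X\big[y_k^i-\alpha_{i,k}\,g_k^i-\rho_{i,k}\,s_k^i\big].
\end{aligned} \tag{3}
$$

Each $i\notin J_k$ keeps $x_k^i=x_{k-1}^i$.

Here $P_X$ is the Euclidean projection onto $X$, and $g_k^i\in\partial F_i(y_k^i)$. The vector $s_k^i$ is the sum of the latest subgradients that node $i$ has received, one from each neighbor heard so far.

## V. INTERPRETATION OF THE ALGORITHM

### A. THE ROLE OF AVERAGING

For any $u,v,z\in\mathbb R^n$,

$$
\|\theta u+(1-\theta)v-z\|^2=\theta\|u-z\|^2+(1-\theta)\|v-z\|^2-\theta(1-\theta)\|u-v\|^2. \tag{4}
$$

Consider the total squared distance from the nodes to a minimizer $z$, and suppose that their disagreement is $D$. The last term in (4) lowers this total, on average, by a constant times $D^2$. Taking subgradients at disagreeing points costs a constant times $D/k$. The gain covers the cost up to a summable $O(k^{-2})$ error, so no prior estimate of $D$ is needed.

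### B. PARAMETER SETTINGS AND ASSUMPTIONS

The parameters are as in [1]. The weight $\theta\in(0,1)$ is constant. The step size is $\alpha_{i,k}=1/\max\{\Gamma_{i,k},1\}$, where $\Gamma_{i,k}$ counts the updates of node $i$ in iterations $1,\dots,k$. The weights $\rho_{i,k}\ge0$ may be random.

Let $K$ be the convex hull of $X$ and the starting points. All estimates, and all their convex combinations, lie in $K$.

*Assumption 1:* The subgradients of each $F_i$ at points of $K$ have norm at most $G$.

*Assumption 2:* The set $X$ is bounded.

*Assumption 3:* For each $i$, $\displaystyle\sum_{k\ge1}\frac{\rho_{i,k}}{k\alpha_{i,k}}<\infty$ almost surely.

*Remark 1:* These are the three assumptions of [1], with the first required only on $K$. They imply that $X^*$ is nonempty, that $K$ has finite diameter $R$, and that each $F_i$ is $G$-Lipschitz on $K$. About $s_k^i$ we use only its $\Omega_k$-measurability and the bound $\|s_k^i\|\le mG$.

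## VI. CONVERGENCE ANALYSIS

The setting of Sections III–V, including Assumptions 1–3, is in force throughout. Three lemmas prepare for Theorems 4 and 5. Write

$$
\bar x_k=\frac1m\sum_ix_k^i,\qquad D_k=\max_i\|x_k^i-\bar x_k\|,\qquad V_k(z)=\sum_i\|x_k^i-z\|^2,
$$

$$
\beta_{i,k}=\frac1{k\delta_i},\qquad \varepsilon_{i,k}=|\alpha_{i,k}-\beta_{i,k}|+m\rho_{i,k}.
$$

**Lemma 1** (see [11, Section 4.3]): *Let $M_k$ be a martingale with $M_0=0$ and $|M_k-M_{k-1}|\le B$ for a constant $B$. Then $M_k$ has a finite limit almost surely on the event $\{\inf_kM_k>-\infty\}$.*

*Proof:* For a positive integer $N$, stop the martingale when it first falls below $-N$. The stopped martingale is at least $-N-B$, so it converges by Doob's theorem. It equals $M_k$ on $\{\inf_kM_k\ge-N\}$. Take the union over $N$. ∎

**Lemma 2:** *Almost surely, $\Gamma_{i,k}\to\infty$ and $\sum_k\varepsilon_{i,k}<\infty$ for every $i$.*

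*Proof:* The count $\Gamma_{i,k}$ is a sum of $k$ independent Bernoulli$(\delta_i)$ variables. By the strong law, $\Gamma_{i,k}\to\infty$ and $k\alpha_{i,k}\to1/\delta_i$ almost surely. Its variance is at most $k$, so

$$
\mathbb E\sum_k\frac{|\Gamma_{i,k}-k\delta_i|}{k^2}\le\sum_kk^{-3/2}<\infty .
$$

Once $\Gamma_{i,k}\ge1$,

$$
\varepsilon_{i,k}=k\alpha_{i,k}\left(\frac{|\Gamma_{i,k}-k\delta_i|}{\delta_ik^2}+m\,\frac{\rho_{i,k}}{k\alpha_{i,k}}\right).
$$

Almost surely the first factor is bounded, and the second is summable by the preceding estimate and Assumption 3. ∎

**Lemma 3 (Descent inequality):** *Fix $z\in X^*$ and put $c=\theta(1-\theta)q_*/(2m^2)$. There are a martingale $M_k$ as in Lemma 1 and an almost surely summable sequence $r_k\ge0$ such that, for all $k\ge1$,*

$$
V_k(z)\le V_{k-1}(z)-h_k+(M_k-M_{k-1})+r_k, \tag{5}
$$

*where*

$$
h_k=cD_{k-1}^2+\frac2k\big(F(\bar x_{k-1})-F^*\big).
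$$

*Proof:* Write $x^i,\bar x,D$ for the values at time $k-1$.

*One receiver.* Suppose $\chi_k^{ij}=1$, and let $w=P_X[y_k^i-\beta_{i,k}g_k^i]$. The projection is nonexpansive, so $\|x_k^i-w\|\le G\varepsilon_{i,k}$. Since $x_k^i,w,z\in X$, this gives

$$
\|x_k^i-z\|^2\le\|w-z\|^2+2RG\varepsilon_{i,k}.
$$

Nonexpansiveness and the subgradient inequality also give

$$
\|w-z\|^2\le\|y_k^i-z\|^2-2\beta_{i,k}\big(F_i(y_k^i)-F_i(z)\big)+G^2\beta_{i,k}^2 .
$$

We have $\|y_k^i-\bar x\|\le D$, hence $F_i(y_k^i)\ge F_i(\bar x)-GD$. Expanding $\|y_k^i-z\|^2$ by (4), we obtain

$$
\|x_k^i-z\|^2-\|x^i-z\|^2\le b_k^{ij}+G^2\beta_{i,k}^2+2RG\varepsilon_{i,k}, \tag{6}
$$

where

$$
\begin{aligned}
b_k^{ij}:={}&\theta\big(\|x^j-z\|^2-\|x^i-z\|^2\big)-\theta(1-\theta)\|x^i-x^j\|^2\\
&-\frac{2}{k\delta_i}\big(F_i(\bar x)-F_i(z)-GD\big).
\end{aligned}
$$

*All receivers.* Define $b_k^{ij}$ by this formula for all $i,j$. It is $\Omega_{k-1}$-measurable, and $|b_k^{ij}|\le2R^2+4GR/\delta_i$. Therefore

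$$
M_k=\sum_{l=1}^k\sum_{i,j}(\chi_l^{ij}-q_{ij})\,b_l^{ij}
$$

is a martingale with bounded increments. Each receiver hears one sender and the other nodes do not move, so summing (6) yields

$$
V_k(z)-V_{k-1}(z)\le\sum_{i,j}q_{ij}b_k^{ij}+(M_k-M_{k-1})+\sum_i\big(G^2\beta_{i,k}^2+2RG\varepsilon_{i,k}\big). \tag{7}
$$

*The mean change.* By (2), the first terms of the $b_k^{ij}$ cancel in the weighted sum, and

$$
\sum_{i,j}q_{ij}b_k^{ij}=-\theta(1-\theta)\sum_{i,j}q_{ij}\|x^i-x^j\|^2-\frac2k\big(F(\bar x)-F^*\big)+\frac{2mGD}{k}. \tag{8}
$$

Some two estimates are at least $D$ apart, and their nodes are joined by a path with fewer than $m$ edges. Hence $\|x^i-x^j\|\ge D/m$ on some edge, and the first term on the right of (8) is at most $-2cD^2$. The last term is at most $cD^2+m^2G^2/(ck^2)$. Substituting into (7) proves (5) with

$$
r_k=\frac{m^2G^2}{ck^2}+\sum_i\big(G^2\beta_{i,k}^2+2RG\varepsilon_{i,k}\big).
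$$

This sequence is almost surely summable by Lemma 2. ∎

*Remark 2:* Inequality (5) holds path by path. Its random errors need no conditional expectations, so the merely almost sure summability in Assumption 3 costs no extra work.

### A. ALMOST SURE CONVERGENCE

**Theorem 4:** *Let $x_k^i$ be generated by Algorithm 1 with the network model of Section III and the parameters of Section V-B, and let Assumptions 1–3 hold. Then $\sum_kD_k^2<\infty$ almost surely. In particular, almost surely, for every $i$,*

$$
\sum_{k\ge1}\frac1k\|x_{k-1}^i-\bar x_{k-1}\|<\infty
\qquad\text{and}\qquad
\lim_{k\to\infty}\|x_k^i-\bar x_k\|=0 .
$$

*Proof:* See Appendix A. ∎

**Theorem 5:** *Under the hypotheses of Theorem 4, there is a random point $x^*\in X^*$ such that, almost surely, $x_k^i\to x^*$ for every node $i$.*

*Proof:* See Appendix B. ∎

*Remark 3:* Theorem 5 is [1, Theorem 8], and the displayed conclusions of Theorem 4 are [1, Theorem 7]. The minimizer need not be unique, the objectives need not be differentiable, and no bound on the age of the stored subgradients is required.

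## VII. CASE STUDY

Since $k\alpha_{i,k}\to1/\delta_i$, Assumption 3 is equivalent to $\sum_k\rho_{i,k}<\infty$ almost surely. It admits $\rho_{i,k}=\alpha_{i,k}^2$. It excludes $\rho_{i,k}=\alpha_{i,k}$, which is suggested as a practical setting in [1, Section V-B]. The following example shows that Theorem 5 fails for that setting.

Take the path $1-2-3$ with a uniform sender and reliable links. Let $X=[-1,1]$ and $F_i(x)=a_ix$, with $(a_1,a_2,a_3)=(2,-3,2)$ and $G=3$. Then $F(x)=x$, whose minimizer is $-1$.

Set $\rho_{i,k}=\alpha_{i,k}$ and write $s_k^i=\sum_{u\in\mathcal N_i}a_u+t_k^i$. Here $|t_k^i|\le4$, and $t_k^i=0$ once node $i$ has heard from all its neighbors. The recursion is then (3) for the linear objectives with slopes

$$
\Big(a_i+\sum_{u\in\mathcal N_i}a_u\Big)_{i=1,2,3}=(-1,1,-1),
$$

with $t_k^i$ in place of $s_k^i$ and $\alpha_{i,k}\mathbf 1\{t_k^i\ne0\}$ in place of $\rho_{i,k}$. The new weights are almost surely zero from some time on, so Theorem 5 applies by Remark 1. The new objectives sum to $-x$. Every node therefore converges almost surely to $+1$, the *maximizer* of $F$ on $X$.

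## VIII. CONCLUSION

Under the hypotheses of [1], the convergence of FDDA follows from one descent inequality. Keeping the last term of (4) removes the separate consensus analysis and the spectral estimate behind it. The random step sizes and the delayed subgradients enter only as summable errors. One martingale argument then gives both agreement and optimality.

## APPENDICES

### APPENDIX A: PROOF OF THEOREM 4

Fix $z\in X^*$. By Lemma 3, the sequence

$$
U_k=V_k(z)+\sum_{l\le k}h_l-M_k-\sum_{l\le k}r_l
$$

is nonincreasing. The statements below hold almost surely.

By Lemma 2, every node eventually updates, and from then on its estimate lies in $X$. Hence, for large $k$, we have $\bar x_{k-1}\in X$ and both terms of $h_k$ are nonnegative. It follows that $V_k(z)+\sum_{l\le k}h_l$ is bounded below.

Since $U_k\le U_0$ and $\sum_lr_l<\infty$, the martingale $M_k$ is bounded below. It converges by Lemma 1. Then $U_k$ is also bounded below, so it converges, and therefore $V_k(z)+\sum_{l\le k}h_l$ converges. As $V_k(z)\ge0$, the eventually nondecreasing sums $\sum_{l\le k}h_l$ are bounded above. Consequently,

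$$
V_k(z)\ \text{converges},\qquad\sum_kD_k^2<\infty,\qquad\sum_k\frac{F(\bar x_{k-1})-F^*}{k}<\infty . \tag{9}
$$

The remaining claims follow from $D_k\to0$ and $2D_{k-1}/k\le D_{k-1}^2+k^{-2}$. ∎

### APPENDIX B: PROOF OF THEOREM 5

Let $Z$ be a countable dense subset of $X^*$. Almost surely, (9) holds for all $z\in Z$ simultaneously and $\bar x_k\in X$ for large $k$. Fix such an outcome.

Since $\sum_k1/k=\infty$, the last part of (9) gives $\liminf_kF(\bar x_k)=F^*$. By compactness of $X$ and continuity of $F$, a subsequence of $\bar x_k$ converges to some $x^*\in X^*$. Because $D_k\to0$, every $x_k^i$ converges to $x^*$ along that subsequence.

For each $z\in Z$, the convergent sequence $V_k(z)$ must therefore have limit $m\|x^*-z\|^2$. Thus, for every $i$,

$$
\limsup_{k\to\infty}\|x_k^i-x^*\|\le\lim_{k\to\infty}\sqrt{V_k(z)}+\|z-x^*\|=(\sqrt m+1)\,\|z-x^*\| .
$$

Letting $z\to x^*$ within $Z$ completes the proof. ∎
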